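# Fair $k$-Center Clustering Beyond Doubling Metrics: Tight Tradeoffs Between Passes and Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center clustering, points carry one or more colors, and the proportion of each color in each cluster must lie in a prescribed range. Known streaming and MapReduce algorithms approach the sequential approximation ratio 3 only with memory exponential in the doubling dimension. In general metrics, the best known ratios are $7+\varepsilon$ and 9, respectively. We remove the dependence on the dimension. For $n$ points in any metric, ratio $3+\varepsilon$ is attainable in polynomial time with $O(p)$ passes and memory $n^{O(1/p)}$, or with a constant number of MapReduce rounds and local memory $n^\delta$, up to factors polynomial in the other parameters. The streaming tradeoff is optimal up to the constant in the exponent: for every fixed $p$, any $p$-pass algorithm with ratio below 4 needs memory $n^{\Omega(1/p)}$. The threshold 4 is sharp, since two passes and polylogarithmic memory give ratio $4+\varepsilon$ in any known finite metric space, if running time is unrestricted.

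## 1 INTRODUCTION

The $k$-center problem asks for $k$ centers and an assignment of the input points to them that minimizes the largest distance between a point and its center. When points describe people, it is natural to require that every protected group be represented proportionally in every cluster [8]. Groups are modeled as colors, and a point may have several of them [4]. Linear programming gives a 3 approximation that violates the proportions by an additive $4\Delta+3$ points, where $\Delta$ is the maximum number of colors of a point [4, 12].

This guarantee is hard to retain on inputs that do not fit in memory. Good centers can be found in one pass. The difficulty lies in the assignment, which must get the color counts of very large clusters right to within a few points. The established solution moves each point to a nearby proxy and solves the problem on the weighted proxies. With few proxies, Bera et al. [5] obtain ratio $7+\varepsilon$ in streaming and 9 in MapReduce. With finer proxies, Ceccarello, Pietracaprina and Pucci [6] obtain $3+\varepsilon$ in both settings, but their memory contains a factor $(24/\varepsilon)^D$, where $D$ is the doubling dimension. This leaves open whether low dimension is what makes accurate fair clustering possible at scale, and what accuracy costs without it.

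### 1.1 Our contribution

We answer both questions. Let $n$ be the number of points, $\Gamma$ the set of colors, and $q$ the number of color combinations in the input. In this summary, $\tilde O$ hides factors polynomial in $k$, $q$, $|\Gamma|$, $1/\varepsilon$, $\log n$ and the logarithm of the aspect ratio.

- A polynomial-time streaming algorithm for arbitrary metrics with ratio $3+\varepsilon$ and violation $4\Delta+3$, using $2p+2$ passes and memory $\tilde O(n^{O(1/p)})$. In particular, $O(\log n/\log\log n)$ passes suffice with memory $\tilde O(1)$. (See Theorem 5.1.)
- A MapReduce/MPC algorithm with the same guarantees, using $O(1/\delta^2)$ rounds, local memory $\tilde O(n^\delta)$ and linear aggregate memory. (See Theorem 6.1.)
- An unconditional lower bound: for fixed $p$, any $p$-pass algorithm with ratio below 4 and violation $4\Delta+3$ needs memory $n^{1/(2p+3)}/\mathrm{polylog}\,n$, even when $k$, $q$ and $|\Gamma|$ are polylogarithmic. In terms of the doubling dimension, it needs memory $2^{\Omega(D)}$. (See Theorem 7.1.)
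- A 2-pass algorithm with ratio $4+\varepsilon$, no violation, and memory $\tilde O(\log^2|M|)$, for points from a known finite metric space $M$. (See Theorem 5.3.)

Thus, for every ratio strictly between 3 and 4, the memory required by $p$ passes is $n^{\Theta(1/p)}$, while above 4 the polynomial dependence on $n$ disappears. Also, the exponential dependence on $D$ in [6] cannot be made polynomial with any constant number of passes.

Two qualifications apply. The $(4+\varepsilon)$-approximation uses exhaustive search, although we give a variant with ratio $5+\varepsilon$ and time polynomial in the input size and $|M|$. The lower bound uses overlapping colors, as permitted in [4, 6], and we do not know whether it holds for disjoint colors.

The main algorithmic idea is to summarize the *changes* that can be made to a current assignment. A coreset for these changes has an error proportional to the current violation, so the violation can be reduced geometrically at no cost in radius.

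**Structure of the paper.** Section 2 reviews earlier work and Section 3 gives definitions. Section 4 develops the refinement procedure. Sections 5 and 6 present the streaming and MapReduce algorithms, and Section 7 proves the lower bound. A standard rounding argument is given in the appendix.

## 2 RELATED WORK

Chierichetti et al. [8] introduced fair clustering for two colors. Bera et al. [4] formulated the version with overlapping colors studied here. Harb and Lam [12] reduced the size of its linear program by merging points with the same colors and the same reachable centers. There can be $q2^k$ such classes, which is too many for our purposes.

The closest results are those of [5, 6] discussed above. Wu et al. [19] also obtain ratio $3+\varepsilon$ in the MPC model, for disjoint colors. To our knowledge, their memory bound also depends on the doubling dimension. Cohen-Addad et al. [10] prove lower bounds for fair clustering in sliding windows, which rely on the expiration of points. The name "fair $k$-center" is also used for a different problem, in which the colors of the *centers* are constrained [9].

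We borrow several techniques. Our sampling probabilities follow those used for hypergraph sparsification by Soma and Yoshida [18]. Esfandiari et al. [11] extend assignments from a sample to a whole input, with a multiplicative violation of capacities. Lemma 5.2 adapts the online set cover algorithm of Alon et al. [1]. The lower bound combines pointer chasing with geometrically decreasing weights, as in [2], a set system in the spirit of Chakrabarti and Wirth [7], and a hypergraph of Behrend and Ruzsa–Szemerédi type [3, 17].

## 3 PRELIMINARIES

The input is a multiset $S$ of $n$ points from a metric space $(M,d)$. Each $x\in S$ has a *color combination* $col(x)\subseteq\Gamma$ of size at most $\Delta$, and $q$ distinct combinations occur. Each color $\ell$ has rational bounds $0\le\beta_\ell\le\alpha_\ell\le1$. The *doubling dimension* of $S$ is the least $D$ such that every ball of $S$ can be covered by $2^D$ balls of half its radius.

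A *clustering* consists of at most $k$ centers $C\subseteq S$ and an assignment $\phi:S\to C$. Its *radius* is $\max_x d(x,\phi(x))$. The *load vector* $y$ of a possibly fractional assignment lists the amount $y_{L,c}$ of points of combination $L$ assigned to $c$. The *violation* $\mathrm{viol}(y)$ is the maximum of 0 and of the quantities

$$\beta_\ell\sum_L y_{L,c}-\sum_{L\ni\ell}y_{L,c},\qquad \sum_{L\ni\ell}y_{L,c}-\alpha_\ell\sum_L y_{L,c}\qquad(c\in C,\ \ell\in\Gamma).$$

This function is defined on all real vectors and is convex. A clustering is *fair* if its violation is 0, and $OPT$ is the least radius of a fair clustering. A union of fair clusters is fair, so a fair clustering exists exactly when $S$ is itself a fair cluster. We assume that it is.

A *$2R$-net* is a subset of $S$ whose points are more than $2R$ apart and which is within distance $2R$ of every point of $S$. The following fact is known [4, 12].

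**FACT 1.** *If $R\ge OPT$, every $2R$-net has at most $k$ points and admits a fair assignment of radius at most $3R$.*

PROOF. An optimal cluster contains at most one net point. Assign each optimal cluster, as a whole, to a net point within $2R$ of its center. □

We will partition $S$ into *types*. The points of a type share a color combination and a *menu*, which is the set of centers they may use. A *table* specifies how many points of each type go to each center of its menu. The next lemma is essentially the rounding of [4], and is proved in Appendix A.

**LEMMA 3.1.** *Given the types and their sizes, one can compute in polynomial time an integral table whose violation exceeds that of the best fractional table by at most $4\Delta+2$.*

### 3.1 Big-data models of computation

A streaming algorithm reads $S$ in the same arbitrary order in every pass, and writes the pairs $(x,\phi(x))$ to a write-only output. In MapReduce/MPC, workers with local memory $M_L$ compute and exchange messages in synchronous rounds. A memory word holds a colored point, an input number, or an $O(\log n)$-bit integer. Except in Section 5.2, our algorithms only evaluate distances between input points held in memory.

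As in [5, 6], we assume known bounds $d_{min}$ and $d_{max}$ on the nonzero distances. We run in parallel one instance for each guess $R$ among 0 and the values $d_{min}(1+\varepsilon/6)^i$, up to the first that exceeds $d_{max}$. For $\varepsilon\in(0,1)$ there are $G=O(\varepsilon^{-1}\log(2d_{max}/d_{min}))$ guesses. One of them, the *right guess*, satisfies $OPT\le R\le(1+\varepsilon/6)OPT$.

## 4 REFINING AN ASSIGNMENT

Fix a set $C$ of at most $k$ centers and a nonempty set $A(x)\subseteq C$ for each $x\in S$. An assignment is *admissible* if it sends each $x$ to $A(x)$. We are given an admissible assignment $\phi$ with violation $V$. The analysis assumes that a fair admissible assignment $\phi^*$ exists, but the procedure is well defined regardless.

Given $\eta,\xi\in(0,1)$, Algorithm 1 reduces the violation to $\eta V+4\Delta+2$ with probability at least $1-\xi$. Its parameters are

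$$\theta=\frac\eta2,\qquad\gamma=\frac{\theta}{4k},\qquad s=\left\lceil\frac{k}{\gamma^2}\ln\frac{4qk^22^k}{\xi}\right\rceil,\qquad h=\left\lceil\frac{2qk^2}{\gamma^2\xi}\right\rceil .$$

---

**Algorithm 1: REFINE**

**Input:** an admissible assignment $\phi$. **Output:** an admissible assignment $\phi'$.

1. Scan $S$ and sample a weighted coreset for the possible changes to $\phi$.
2. Find the best change on the coreset, and express it through priority orders on $C$.
3. Use the orders to give each point a menu. Scan $S$ to count the resulting types, and apply Lemma 3.1.

---

### 4.1 Step 1: Coreset construction

The *block* $B=(L,c)$ consists of the points with $col(x)=L$ and $\phi(x)=c$. There are at most $qk$ blocks. We treat them separately and usually omit $B$ from the notation. For $a\in C$, let

$$B_a=\{x\in B:a\in A(x)\},\qquad r_a=|B_a|,\qquad \sigma(x)=\sum_{a\in A(x)}1/r_a .$$

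From each nonempty $B_a$ we draw $s$ independent uniform samples. Each time a point $x$ is drawn, its weight $\nu(x)$, initially 0, increases by $1/(s\sigma(x))$. The points of positive weight form the coreset. We write $\mathbf 1$ for the weighting that gives weight 1 to every point of $B$.

For a linear order $\pi$ of $C$, let $\pi(x)$ be the first center of $A(x)$. For a weighting $\mu$, let $\mu(\pi,a)$ be the total weight of the points $x\in B$ with $\pi(x)=a$.

**LEMMA 4.1.** *With probability at least $1-\xi/2$, all blocks, orders $\pi$ and centers $a$ satisfy*

$$|\nu(\pi,a)-\mathbf 1(\pi,a)|\le\gamma r_a. \tag{1}$$

PROOF. A point $x$ is drawn $s\sigma(x)$ times in expectation, so $\mathbb E[\nu(x)]=1$. If $\pi(x)=a$ then $\sigma(x)\ge1/r_a$. Hence $\nu(\pi,a)$ is a sum of at most $ks$ independent variables in $[0,r_a/s]$. By Hoeffding's inequality, (1) fails with probability at most $2e^{-2\gamma^2s/k}$. The set $\{x:\pi(x)=a\}$ depends only on $a$ and on the set of centers preceding it, so a union bound over $qk\cdot k2^k$ events suffices. □

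From now on we assume that (1) holds.

### 4.2 Step 2: Choosing the change

A *$\mu$-flow* of the block $(L,c)$ is a vector $F=(F_a)_{a\ne c}$ such that some admissible fractional assignment of the $\mu$-weighted points sends weight $F_a$ to each $a\neq c$. Every point of the block may stay at $c$. Therefore a flow remains a flow when its coordinates are decreased to any nonnegative values.

Append to $F$ the weight that stays at $c$. The resulting vector lies in the polytope

$$\sum_{x\in B}\mu(x)\,\mathrm{conv}\{\mathbf e_a:a\in A(x)\}\subseteq\mathbb R^C,$$

whose dimension is less than $k$. A linear function is maximized over this polytope by $(\mu(\pi,a))_{a\in C}$, where $\pi$ sorts the centers by decreasing coefficient. So all vertices have this form. By Carathéodory's theorem, there is a distribution $\omega$ on at most $k$ orders such that

$$F_a=\sum_\pi\omega_\pi\,\mu(\pi,a)\qquad\text{for all }a\ne c.$$

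Since we can optimize over the polytope, $\omega$ is computable in polynomial time [13, Theorem 6.5.11]. Define the *rule* of $F$ by

$$\rho(x,a)=(1-\theta)\sum_{\pi:\pi(x)=a}\omega_\pi+\frac{\theta}{|A(x)|}\qquad(a\in A(x)),$$

and $\rho(x,a)=0$ for $a\notin A(x)$. The rule has a short description, yet it gives an admissible fractional assignment of every point of the block.

**LEMMA 4.2.** *Let $(\mu,\mu')$ be $(\mathbf 1,\nu)$ or $(\nu,\mathbf 1)$. The rule of a $\mu$-flow $F$ satisfies*

$$\sum_{x\in B}\mu'(x)\rho(x,a)\ge(1-\theta)F_a+2\gamma r_a\qquad\text{for all }a\ne c.$$

*In particular, $(1-\theta)F$ is a $\mu'$-flow.*

PROOF. Applying (1) to an order that starts with $a$ gives $\mu'(B_a)\ge(1-\gamma)r_a\ge 3r_a/4$. By (1) again, the left side is at least

$$(1-\theta)(F_a-\gamma r_a)+\frac\theta k\cdot\frac{3r_a}4\ \ge\ (1-\theta)F_a-\gamma r_a+3\gamma r_a.\qquad □$$

Now let $F$ denote a collection of flows, one per block. Let $y(F)$ be the load vector of $\phi$ after moving, for each block $(L,c)$ and each $a\ne c$, the amount $F_a$ from entry $(L,c)$ to entry $(L,a)$. The map $y(\cdot)$ is affine. It is known exactly after Step 1, because block $(L,c)$ has size $r_c$.

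Step 2 finds a collection $\tilde F$ of $\nu$-flows minimizing $\mathrm{viol}(y(\tilde F))$, and computes their rules. The minimization is a linear program over the fractional assignments of the coreset.

**LEMMA 4.3.** $\mathrm{viol}\big(y((1-\theta)\tilde F)\big)\le\eta V$.

PROOF. By convexity, every $F$ satisfies

$$\mathrm{viol}\big(y((1-\theta)F)\big)\le\theta V+(1-\theta)\,\mathrm{viol}(y(F)).\tag2$$

The assignment $\phi^*$ defines $\mathbf 1$-flows $F^*$ with $\mathrm{viol}(y(F^*))=0$. By Lemma 4.2, $(1-\theta)F^*$ is feasible for the linear program. So (2) gives $\mathrm{viol}(y(\tilde F))\le\theta V$. Now apply (2) to $\tilde F$. □

### 4.3 Step 3: The new assignment

Applying the rules directly would move too many points, by an amount that may far exceed $V$. We use them only to *offer* moves. We then count the offers exactly and decide how many to accept.

Call $x\in B$ *rare* if $r_a\le h$ for some $a\in A(x)$. A block has at most $kh$ rare points, and each receives the menu $A(x)$. Every other point receives the menu $\{\phi(x),\psi(x)\}$, where $\psi(x)$ is chosen as follows.

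Take a prime $Q\ge\max\{n,1/\gamma\}$ and a pairwise independent hash function from input positions to $\{0,1/Q,\dots,(Q-1)/Q\}$. Split $[0,1)$ into half-open intervals of lengths $\rho(x,a)$, using the rule of $\tilde F$ for the block of $x$. Let $\psi(x)$ be the center whose interval contains the hash value of $x$. Then $\psi(x)\in A(x)$ and $\Pr[\psi(x)=a]\ge\rho(x,a)-\gamma$.

The type of a point is the pair formed by its combination and its menu. At most $qk^2(h+1)$ types occur.

**LEMMA 4.4.** *With probability at least $1-\xi/2$, some fractional table has load vector $y((1-\theta)\tilde F)$.*

PROOF. Assign rare points fractionally by $\rho$, and all others by $\psi$. Fix a block $(L,c)$ and a center $a\ne c$, and let $W_a$ be the amount that the block sends to $a$. Only points of $B_a$ contribute, so Lemma 4.2 gives

$$\mathbb E[W_a]\ge(1-\theta)\tilde F_a+\gamma r_a .$$

If $r_a\le h$, all points of $B_a$ are rare and $W_a$ equals its expectation. Otherwise, pairwise independence gives $\mathrm{Var}[W_a]\le r_a$. By Chebyshev's inequality, $W_a<(1-\theta)\tilde F_a$ then has probability at most $1/(\gamma^2h)$.

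There are at most $qk^2$ pairs of a block and a center. So, with probability at least $1-\xi/2$, all of them satisfy $W_a\ge(1-\theta)\tilde F_a$. Every menu in the block contains $c$, so we can return the excess to $c$. □

We compute an integral table by Lemma 3.1. It defines $\phi'$: the points of each type are dealt out, in input order, according to the table.

### 4.4 Putting all pieces together

Lemmas 4.1, 4.3, 4.4 and 3.1 yield the following.

**THEOREM 4.5.** *REFINE returns an admissible assignment $\phi'$ and its exact load vector. If a fair admissible assignment exists, then $\phi'$ has violation at most $\eta V+4\Delta+2$ with probability at least $1-\xi$. The procedure scans the input twice, takes polynomial time, and uses $\mathrm{poly}(k,q,|\Gamma|,\log n,1/\eta,1/\xi)$ words.*

## 5 STREAMING ALGORITHMS

### 5.1 Ratio $3+\varepsilon$

**THEOREM 5.1.** *For every integer $1\le p\le\log_2 n$, there is a polynomial-time $(2p+2)$-pass algorithm that, in any metric and with probability at least $9/10$, returns a clustering of radius at most $(3+\varepsilon)OPT$ and violation at most $4\Delta+3$. It uses $n^{O(1/p)}\,\mathrm{poly}(k,q,|\Gamma|,\log n)\,G$ words.*

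PROOF. The first pass determines $n$, $q$ and $\Delta$. For each guess $R$ it also builds a $2R$-net $C$ greedily, abandoning the guess if $|C|>k$. Let $A(x)=\{c\in C:d(x,c)\le3R\}$, and let $\phi_0$ assign each point to its nearest center. We obtain $\phi_1,\dots,\phi_p$ by successive calls to REFINE with

$$\xi=\frac1{10p},\qquad \frac1\eta=\max\left\{\lceil(2n)^{1/p}\rceil,\ 8\Delta+5\right\}.$$

The assignments are stored implicitly. For each call we keep the numbers $r_a$, the rules, the hash function and the table. When $x$ is read, these data and $\phi_{i-1}(x)$ determine its type in call $i$. One counter per type gives the rank of $x$ within its type, and hence $\phi_i(x)$. All assignments defined so far can thus be evaluated during any pass, and each call costs two passes.

For the right guess, Fact 1 provides a fair admissible assignment. The violation of $\phi_0$ is at most $n$. With probability at least $9/10$ all calls succeed, and then the violation of $\phi_p$ is at most

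$$\eta^pn+\frac{4\Delta+2}{1-\eta}\le\frac12+\frac{8\Delta+5}{2}=4\Delta+3 .$$

We know the final violation of every guess exactly. We select the smallest guess for which it is at most $4\Delta+3$, and output its assignment in the last pass. The radius is at most $3R\le(3+\varepsilon)OPT$. The resource bounds follow from Theorem 4.5. □

### 5.2 Ratio $4+\varepsilon$ in two passes

In this subsection, $M$ has $N\ge2$ points and is *known*: the algorithm can enumerate $M$ and evaluate the distance between any two of its points. This allows us to cover the stream with balls of radius $R$, where a net only gives $2R$.

**LEMMA 5.2.** *Suppose that $k$ balls of radius $R$ cover $S$. A deterministic one-pass procedure maintains a growing set $U\subseteq M$ that is within distance $R$ of every point read so far. It uses $O(k^2\log^2N)$ words, including $U$, and $\mathrm{poly}(N,k)$ time per point.*

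PROOF. Keep a list $W$ of input points, initially empty. Give each $u\in M$ the implicit weight $w(u)=2^{|\{x\in W:\,d(x,u)\le R\}|}$. Call $v\in M$ *rich* if the points within distance $R$ of $v$ have total weight at least $w(M)/(2k)$.

Initially, and after each change of $W$, extend $U$ so that it is within $R$ of all rich points. A point drawn proportionally to $w$ is within $R$ of any given rich point with probability at least $1/(2k)$. Hence some point covers a $1/(2k)$ fraction of the uncovered rich points, and a greedy extension adds at most $2k\ln N+1$ points.

When a point $x$ arrives with $d(x,U)>R$, add it to both $W$ and $U$. Since $x$ was not rich, $w(M)$ grows by a factor less than $1+1/(2k)$. On the other hand, one of the $k$ covering balls has a center of weight at least $2^{|W|/k}$. Thus

$$2^{|W|/k}\le w(M)\le Ne^{|W|/(2k)},$$

which gives $|W|\le6k\ln N$ and $w(M)\le N^4$. Weights are recomputed from $W$ whenever they are needed. □

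For each guess $R$, the first pass runs this procedure and builds a greedy $2R$-net $C$. It abandons the guess if $|C|>k$ or $|W|>6k\ln N$. After both structures have been updated with a point $x$, we do the following.

- We place $x$ in the *cell* $X=(u,col(x))$, where $u$ is the first point of $U$ within $R$ of $x$. We call $u$ the *pivot* of $X$.
- We declare $x$ *eligible* for every center currently in $C$ within distance $4R$.
- Among those centers, we *reserve* $x$ for the one that has the fewest reserved points from $X$, breaking ties deterministically.

Let $Z(X,c)$ be the set of points of $X$ eligible for $c$, and let $n(X,c)$ be the number reserved for $c$. We store $n(X,c)$ and $\lceil k^2\ln(10k)\rceil$ independent uniform samples of $Z(X,c)$.

The points of $X$ reserved for $c$ form the type $(X,c)$. After the pass, we try every set $C'$ of at most $k$ net points and samples. The menu of $(X,c)$ consists of the $z\in C'$ that equal $c$ or lie within $3R$ of the pivot of $X$. We search exhaustively for a fair integral table, and keep the smallest guess for which one is found. The second pass recomputes the types and applies the table.

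**THEOREM 5.3.** *With probability at least $9/10$, this 2-pass algorithm returns a fair clustering of radius at most $(4+\varepsilon)OPT$. It uses $O(qk^5\log(2k)\log^2N\cdot G)$ words, besides the fairness bounds.*

PROOF. Every point is within $4R$ of every center in its menu. It remains to show that a fair table exists for the right guess.

We first claim that

$$n(X,c)\ge\lfloor|Z(X,c)|/k\rfloor.\tag3$$

Let $a$ be the final value of $n(X,c)$. Each point of $Z(X,c)$ was reserved for a center that had at most $a$ reserved points from $X$ at that time. So $c$ received $a$ of these points and every other center at most $a+1$. Hence $|Z(X,c)|<k(a+1)$, which proves (3).

Let $O_1,O_2,\dots$ be the nonempty optimal clusters. Once the first point of $O_j$ has been read, some $c_j\in C$ is within $2R$ of it. Since $O_j$ has diameter at most $2R$, all its points are eligible for $c_j$. Call $O_j$ *light* if

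$$|O_j\cap X|\le|Z(X,c_j)|/k^2\quad\text{for every cell }X,$$

and *heavy* otherwise. The samples miss a given heavy cluster with probability at most $1/(10k)$. So, with probability at least $9/10$, every heavy cluster $O_j$ contains a sample $z_j$.

Use center $c_j$ for a light cluster and $z_j$ for a heavy one. We give cluster $j$ exactly $|O_j\cap X|$ points from each cell $X$, which preserves its color counts. The light clusters with $c_j=c$ together need at most $\lfloor|Z(X,c)|/k\rfloor$ points of $X$. By (3), they can take points of type $(X,c)$.

The remaining points of $X$ are exactly as many as the heavy clusters need. If a heavy cluster $O_j$ meets $X$, then $z_j$ is within $2R+R$ of the pivot, so it can take any of them. Finally, merging clusters with the same center preserves fairness. The memory is dominated by the samples. □

**Two variants.** To avoid exhaustive search, take $C'=C$ and let a cell use all centers within $4R$ of its pivot. The assignment of Fact 1 respects these menus, so Lemma 3.1 gives ratio $5+\varepsilon$ and violation $4\Delta+2$, deterministically and in time polynomial in the input size and $N$.

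To avoid knowing $M$, let the pivot of $x$ be a net point within $2R$, and replace $3R$ by $4R$ in the menus. The proof of Theorem 5.3 then gives ratio $6+\varepsilon$ with no violation.

## 6 MAPREDUCE ALGORITHM

REFINE accesses the data only through counts, uniform samples and ranks. All three can be computed in parallel.

**THEOREM 6.1.** *For every fixed $\delta\in(0,1)$, there is a polynomial-time $O(1/\delta^2)$-round MapReduce/MPC algorithm that, in any metric and with probability at least $4/5$, returns a clustering of radius at most $(3+\varepsilon)OPT$ and violation at most $4\Delta+3$. It uses local memory $M_L=n^\delta\,\mathrm{poly}(k,q,|\Gamma|,\log n)\,G$ and aggregate memory $O(n+M_L)$.*

PROOF. Choose $p=\Theta(1/\delta)$ so that $\Lambda=n^{\delta/2}\mathrm{poly}(k,q,|\Gamma|,\log n)\,G$ bounds both the memory of Theorem 5.1 and the samples used below. Give each worker $n^{\delta/2}\Lambda$ consecutive points. Connect the workers by a tree of fan-in $n^{\delta/2}$ and depth $O(1/\delta)$. Counts and uniform samples are merged up the tree. Rules, tables and prefix counts, which determine ranks, are sent down. So each call to REFINE takes $O(1/\delta)$ rounds within the stated memory.

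We compute the net by sample-and-prune [15]. Start with $C=\emptyset$. In each iteration, draw $O(kn^{\delta/2}\log n)$ samples from the points farther than $2R$ from $C$. Extend $C$ greedily with these samples, abandoning the guess if $|C|>k$.

By a union bound, with high probability every set of at most $k$ input points that is within $2R$ of all samples leaves at most an $n^{-\delta/2}$ fraction of the remaining points uncovered. Hence $O(1/\delta)$ iterations produce a net. The rest of the analysis is that of Theorem 5.1. □

## 7 LOWER BOUND

**THEOREM 7.1.** *Let $p\ge1$, $b\ge2$ and $\lambda\ge0$ be integers. There are $\kappa=(pb)^{O(p)}$, a metric space $M$ with nonzero distances in $\{1,2,3,4\}$ and $\log|M|=O(pb+\log\kappa)$, and a family of instances in $M$ with*

$$k,q,|\Gamma|\le\kappa,\qquad n\le(\lambda+1)\,\kappa\,2^{(2p+3)b},\qquad D\le b+\log_2\kappa,$$

*for which the following holds. Any $p$-pass algorithm that attains ratio below 4 and violation at most $\lambda$ with probability $2/3$ uses $\Omega(2^b/p^2)-O(b)$ bits. This holds even if it knows $M$ and has unlimited time.*

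For fixed $p$ and $\lambda=4\Delta+3$, this gives the bounds stated in Section 1.1. Taking $b$ to be a large multiple of $p\log p$ also shows that memory polynomial in $k,q,|\Gamma|,\log n$ and $\log|M|$ requires $\Omega(\sqrt{\log n/\log\log n})$ passes.

We reduce from pointer chasing. Alice and Bob hold functions $f_A,f_B:\{0,1\}^b\to\{0,1\}^b$. Let $f_\tau$ be $f_A$ for odd $\tau$ and $f_B$ for even $\tau$. Starting from a fixed $v_1$, put $v_{\tau+1}=f_\tau(v_\tau)$. Yehudayoff [20] proved that deciding whether $v_{r+1}$, read as an integer, is odd, with error $1/3$ and fewer than $r$ messages, requires $\Omega(2^b/r)-O(rb)$ bits. We set $t=2p+3$ and $r=t-1$.

We first encode the parity of $v_t$ in an assignment problem with fixed centers. A clustering algorithm could defeat a single such gadget by placing a center inside it. We therefore use many copies, arranged so that when $v_t$ is even, any $k$ centers leave some copy intact.

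### 7.1 The assignment gadget

There are $m=2tb$ *slots* $(\tau,i,\beta)\in[t]\times[b]\times\{0,1\}$, which we also number $1,\dots,m$. We call $\tau$ the *level* of the slot. For $v\in\{0,1\}^b$, let

$$H_\tau(v)=\{(\tau,i,v[i]):i\in[b]\}.$$

Let $w_{t+1}=2\lambda k+1$ and $w_\tau=b2^bw_{\tau+1}$, where $k$ is fixed in Section 7.2. Each slot of level $\tau$ has capacity $w_\tau$.

The gadget contains the following *items*, each with a set of allowed slots.

1. For each $j\in H_1(v_1)$: $w_1$ items with set $\{j\}$.
2. For each $\tau<t$, each $v$, and each $j\in H_{\tau+1}(f_\tau(v))$: $w_{\tau+1}$ items with set $H_\tau(v)\cup\{j\}$.
3. For each even $v$: $w_{t+1}$ items with set $H_t(v)$.
4. Items allowed in all slots, as many as needed to make the number of items equal the total capacity.

The first three groups contain at most $bw_1+\sum_{\tau\le t}w_\tau$ items. This is at most the total capacity $2b\sum_{\tau\le t}w_\tau$, so group 4 is well defined. Its size does not depend on $f_A$ or $f_B$. Let $T=\bigcup_{\tau\le t}H_\tau(v_\tau)$.

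**LEMMA 7.2.** *If $v_t$ is odd, the items can be placed in allowed slots so that every slot is exactly full. If $v_t$ is even, the number of items whose sets lie within $T$ exceeds the capacity of $T$ by at least $2\lambda k+1$.*

PROOF. Take group 1 and the items of group 2 with $v=v_\tau$, and place each in its slot $j$. These items fill $T$ exactly, and their sets lie within $T$. If $v_t$ is even, group 3 contains $w_{t+1}$ further items whose set lies within $T$.

Suppose that $v_t$ is odd. Every remaining item of groups 2 and 3 is associated with a level $\tau$ and a value $v\ne v_\tau$. Place it in a slot of the nonempty set $H_\tau(v)\setminus H_\tau(v_\tau)$. Level $\tau$ receives at most $b2^bw_{\tau+1}=w_\tau$ such items in total, so no slot overflows. Group 4 fills the remaining capacity. □

### 7.2 The instance

**Patterns.** Choose a prime $P$ with $4m(t+1)b<P\le8m(t+1)b$. Read $v\in\{0,1\}^b$ as the coefficients of a polynomial of degree less than $b$ over $\mathbb F_P$, and let $K_v\subseteq\mathbb F_P^2$ be its graph. Then $|K_v|=P$, and $|K_v\cap K_{v'}|<b$ for $v\ne v'$.

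Let $\mathcal E=(\mathbb F_P^2)^t$. The *patterns* are the following subsets of $\mathcal E$, for all $\tau<t$ and all $v,v'$:

$$Y_0=\{e:e_1\notin K_{v_1}\},\quad Y_{\tau,v,v'}=\{e:e_\tau\in K_v,\ e_{\tau+1}\notin K_{v'}\},\quad Y_{t,v}=\{e:e_t\in K_v\}.$$

The *active* patterns are $Y_0$, all $Y_{\tau,v,f_\tau(v)}$, and all $Y_{t,v}$ with $v$ odd. Let $\mathcal E^*=K_{v_1}\times\dots\times K_{v_t}$.

**LEMMA 7.3.** *If $v_t$ is odd, then $t+1$ active patterns cover $\mathcal E$. If $v_t$ is even, every active pattern contains at most a $b/P$ fraction of $\mathcal E^*$.*

PROOF. The union of $Y_0$ and the patterns $Y_{\tau,v_\tau,v_{\tau+1}}$ is exactly $\mathcal E\setminus\mathcal E^*$. If $v_t$ is odd, the active pattern $Y_{t,v_t}$ covers $\mathcal E^*$. If $v_t$ is even, every other active pattern requires $e_\tau\in K_v$ for some $\tau$ and some $v\ne v_\tau$. □

**Hubs and copies.** Let $E=|\mathcal E|$, and identify $\mathcal E$ with $[E]$. Put $\mathcal A=[mE]\times[mE^2]$. The set of *hubs* is $\mathcal V=[m]\times[2mE]\times[2mE^2]$, so $|\mathcal V|=4m|\mathcal A|$. A *copy* is a pair $g=(a,e)\in\mathcal A\times\mathcal E$. It has one hub for each slot $j\in[m]$, namely

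$$g(j)=\big(j,\ a+j\cdot(e,e^2)\big).$$

For each $e$, a hub belongs to at most one copy $(a,e)$. We set $k=(t+1)|\mathcal V|$.

**LEMMA 7.4.** *Two distinct copies share at most one hub. If every two of three distinct hubs belong to a common copy, then all three belong to one copy.*

PROOF. Two hubs of a copy determine $e$, and hence $a$. For the second claim, the three hubs must have distinct slots $j_1<j_2<j_3$. Let $e,e',e''$ be the second components of the copies containing the pairs with slots $(j_1,j_2)$, $(j_2,j_3)$ and $(j_1,j_3)$. Then

$$(j_2-j_1)(e,e^2)+(j_3-j_2)(e',e'^2)=(j_3-j_1)(e'',e''^2).$$

Strict convexity of the parabola gives $e=e'=e''$. The three copies pairwise share a hub, so they coincide. □

**The metric.** Define a graph with two kinds of vertices. There is a *site* $(u,Y)$ for every hub $u$ and pattern $Y$. There is a *client* $(g,H)$ for every copy $g$ and nonempty set of slots $H$. The edges are as follows.

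- Sites with the same hub are adjacent.
- For $g=(a,e)$, the client $(g,H)$ is adjacent to the site $(g(j),Y)$ whenever $j\in H$ and $e\in Y$.

Let $M$ be the vertex set, and let $d$ be the graph distance truncated at 4. This space does not depend on $f_A$ or $f_B$.

**Points and colors.** Each input point has a sign and a *label*, which is either a copy or a dummy symbol $\bot$. For every copy $g$, the input contains:

- one positive point with label $g$ at $(g,H)$, for each item with set $H$;
- $w_\tau$ negative points with label $g$ at $(g,\{j\})$, for each slot $j$ of level $\tau$.

In addition, every site with an active pattern holds one positive and one negative point with label $\bot$.

There is a color $\ell_g$ for every label $g$, and one further color $\ell_+$. A positive point with label $g$ has all colors except $\ell_g$. A negative point with label $g$ has only $\ell_g$. All bounds $\alpha_\ell$ and $\beta_\ell$ equal $1/2$.

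Suppose that a cluster has $n_g^+$ positive and $n_g^-$ negative points with label $g$. Its counts of the colors $\ell_+$ and $\ell_g$ differ by $n_g^+-n_g^-$. So violation at most $\lambda$ implies

$$n_g^+-n_g^-\le2\lambda.\tag4$$

Conversely, a cluster with $n_g^+=n_g^-$ for all labels is fair. In particular, the whole input is fair.

### 7.3 The gap

**LEMMA 7.5.** *If $v_t$ is odd, then $OPT\le1$.*

PROOF. At every hub, open the sites of the $t+1$ covering patterns of Lemma 7.3. These sites hold input points, and there are at most $k$ of them.

For each copy $g=(a,e)$, choose a covering pattern $Y\ni e$ and use the placement of Lemma 7.2. Assign to $(g(j),Y)$ the negative points of slot $j$ and the positive points of the items placed in $j$. Assign the two dummy points of each site to one open site of the same hub. All distances are at most 1, and every label is balanced in every cluster. □

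**LEMMA 7.6.** *If $v_t$ is even, every clustering with violation at most $\lambda$ has radius 4.*

PROOF. Suppose that such a clustering has radius at most 3. Say that a client *touches* its own copy, and that a site $(u,Y)$ *touches* the copies $(a,e)$ that contain $u$ and have $e\in Y$.

*Some copy is touched by no center.* Consider the $|\mathcal A||\mathcal E^*|$ copies with $e\in\mathcal E^*$. A center at a site has an active pattern, so by Lemma 7.3 it touches at most $b|\mathcal E^*|/P$ of them. The same bound holds for a center at a client, since $|\mathcal E^*|\ge P$. The number of these copies that are touched is therefore at most

$$\frac{kb|\mathcal E^*|}P=\frac{4m(t+1)b}{P}\,|\mathcal A||\mathcal E^*|<|\mathcal A||\mathcal E^*|.$$

Fix an untouched copy $g$. Say that a center *reaches* all hubs of the copies it touches and, if it is a site, its own hub.

*If a center $z$ is within distance 3 of $(g,H)$, then it reaches $g(j)$ for some $j\in H$.* Since $g$ is untouched, $z\ne(g,H)$. On a shortest path from $z$, the vertex before $(g,H)$ is a site whose hub is $g(j)$ for some $j\in H$. The path from $z$ to this site has at most two edges. If it contains no client, then $z$ is a site with hub $g(j)$. Otherwise it contains exactly one client, which is $z$ or a neighbor of $z$. The copy of this client is touched by $z$ and contains $g(j)$.

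*Each center reaches at most one hub of $g$.* For a center at a client, this is the first part of Lemma 7.4. Suppose that a center at a site with hub $u$ reaches two distinct hubs $u_1,u_2$ of $g$. If $u=u_1$, the touched copy containing $u$ and $u_2$ shares two hubs with $g$, and so equals $g$. The case $u=u_2$ is symmetric. Otherwise, every two of $u,u_1,u_2$ belong to a common copy. By Lemma 7.4 all three belong to $g$, and again the touched copy containing $u$ and $u_2$ equals $g$. Each case contradicts the choice of $g$.

Now take the clusters that contain a positive point located at some $(g,H)$ with $H\subseteq T$. The center of each reaches exactly one hub $g(j)$ of $g$, and $j\in T$. Hence all negative points with label $g$ in these clusters belong to slots of $T$. By Lemma 7.2, the sum of $n_g^+-n_g^-$ over these at most $k$ clusters is at least $2\lambda k+1$. This contradicts (4). □

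PROOF OF THEOREM 7.1. Each input point is either fixed or determined by just one of $f_A$ and $f_B$. Alice generates the fixed points and her own, and Bob generates his. They simulate the algorithm by exchanging its memory state, together with a bit recording whether a pair at distance 4 has been output. By Lemmas 7.5 and 7.6, this decides the parity of $v_t$ with probability $2/3$, using $2p<r$ messages. The pointer chasing bound gives the claimed memory bound.

It remains to check the parameters. We have $P=O(p^2b^2)$ and $E=P^{2t}$. So the numbers of hubs, copies, colors and color combinations are all $(pb)^{O(p)}$, and so is $k$. Each copy has $2^m-1$ clients and each hub has $O(t4^b)$ sites, which bounds $|M|$.

Each copy contributes at most $8bw_1=8b(b2^b)^t(2\lambda k+1)$ points, and each hub contributes $O(t2^b)$, which bounds $n$. Finally, the input occupies at most $(pb)^{O(p)}2^b$ locations, and the doubling dimension is at most the binary logarithm of this number. □

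## A PROOF OF LEMMA 3.1

We follow [4, 14, 16]. Compute a fractional table of minimum violation by linear programming. For each center, consider the linear forms that give the size of its cluster and its count of each color. Every table entry occurs, with coefficient 1, in at most $\Delta'=\Delta+1$ forms.

Suppose that $f>0$ entries are nonintegral. Call a form *protected* if it contains at least $2\Delta'$ of them. There are at most $f/2$ protected forms. Type sizes are integers, so at most $f/2$ types have a nonintegral entry.

Require that the protected forms and the totals of these types stay unchanged. This gives at most $f$ homogeneous equations on the changes to the $f$ entries. If there are exactly $f$ equations, every nonintegral entry lies in exactly $\Delta'$ protected forms. The equations of the forms then sum to $\Delta'$ times the sum of the type equations. In all cases the rank is less than $f$.

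Move along a nonzero solution until some entry first becomes an integer, and repeat. Every entry stays between its original floor and ceiling. A form changes only once it has at most $2\Delta'-1$ nonintegral entries, so its total change is at most $2\Delta+1$. Since $\alpha_\ell,\beta_\ell\le1$, the violation increases by at most $2(2\Delta+1)=4\Delta+2$. □
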